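\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\renewcommand{\theasm}{\Alph{asm}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KLbar}{\overline{KL}}
\newcommand{\Dbar}{\overline{\mathcal{D}}_{\alpha}}

\begin{document}
\title{A Converse to Mutual Information Bounds for Statistical Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mutual information bounds control the risk of a randomized estimator through the information it retains about the sample. In supervised learning, they can be vacuous for every accurate algorithm.

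We prove that statistical estimation behaves differently. Suppose that the distribution of the data can be estimated from each half of an $n$-sample with Kullback-Leibler risk $R$. Then every estimator, for every metric loss, has an explicit randomized version with at most five times its worst-case risk and with mutual information at most $4nR$. Moreover, the bound of Khribch and Alquier is $O(R)$ for an explicit fractional posterior, so that it recovers every attainable Kullback-Leibler rate. No entropy, prior mass or regularity condition is needed. For the Hellinger loss, every robustly attainable rate is attained with information of order $n$ times that rate. Without robustness we find the exact price of bounded information: a rate $n^{-a}$ becomes $n^{-a^2}$, and this cannot be improved in general.
\end{abstract}

\tableofcontents

\section{Introduction and Motivation}

\subsection{Mutual Information Bounds and Their Limits}

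Optimizing a PAC-Bayes bound over the prior turns its complexity term into the mutual information (MI) between the sample and the estimator (Catoni, 2007; see also Zhang, 2006, and Xu and Raginsky, 2017). Khribch and Alquier (2024, Theorem 1) proved a bound of this type for statistical inference. In the notation recalled in Section~\ref{sec:prelim}, every randomized estimator $\tilde\theta$ satisfies, for $\alpha\in(0,1)$,
\begin{equation}\label{eq:KA}
\E[\Dbar(\tilde\theta)]\ \le\ B_\alpha(\tilde\theta):=\frac{\alpha\,\E[r_n(\tilde\theta)]+\I(\tilde\theta,\cS)}{n(1-\alpha)} .
\end{equation}
They deduce rates without logarithmic factors under two conditions. Their Assumption 1 is the comparison $\KLbar\le c(\alpha)\Dbar$ on the whole parameter set. Their Assumption 2 is Catoni's dimension condition on a localized prior.

This leaves open how far the method reaches: if a rate is attainable at all, can it be proved by an MI bound? One would need accurate estimators that retain little information, and in supervised learning these may not exist. Thresholds on the line are already an obstruction (Bassily et al., 2018; Livni and Moran, 2020). In stochastic convex optimization, the information of any accurate learner grows with the dimension, although the sample complexity does not (Livni, 2023). Brown et al.\ (2021) give prediction problems in which most of the sample has to be memorized.

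\subsection{Estimators That Retain Little Information}

To our knowledge, the available constructions of rate-optimal estimators with small information start from a prior or a net of controlled local complexity. Simple models, such as histograms with two free bins on the real line, have infinite local entropy at every small scale.

Related questions have been studied for differential privacy. Hopkins et al.\ (2023) and Asi et al.\ (2023) turn robust estimators into private ones, by volume arguments in a finite-dimensional parameter space. Bun et al.\ (2024) give a class that can be learned to a fixed accuracy, but not privately to that accuracy. Afzali et al.\ (2026) prove that every class learnable in total variation is privately learnable, and that a polynomial sample complexity remains polynomial. Our question concerns a different constraint, and asks to keep the rate itself.

\subsection{Our Contributions}

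We give a general transformation of estimators, analyzed in Theorem~\ref{thm:main}. It fits the model on each half of the sample, draws a synthetic sample from a tilted geometric mean of the two fits, and runs the original estimator on the synthetic sample. Let $R$ be the Kullback-Leibler risk of the fits. Our results are the following.
\begin{itemize}
\item In every model, $B_\alpha=O(R)$ for an explicit fractional posterior (Theorem~\ref{thm:converse}). This holds at each data distribution separately, with independent observations that need not be identically distributed, and under misspecification.
\item Information $4nR$ suffices for \emph{every} estimation problem with a metric loss (Theorem~\ref{thm:metric}). For quadratic losses, information $O(nR)$ even brings the risk within any fixed factor $1+\eta$ of the minimax risk (Theorem~\ref{thm:hilbert}).
\item A Hellinger oracle inequality with remainder $D/n$ can be attained with information $O(D)$ on the model, and $O(D+\log\log n)$ under all distributions (Theorem~\ref{thm:robust}).
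\item If only a squared Hellinger rate $n^{-a}$ is known on the model, then the rate $n^{-a^2}$ is attained with at most $9$ nats. In some models, no estimator with bounded information does better (Theorem~\ref{thm:square}).
\end{itemize}

Several ingredients are borrowed. Lemma~\ref{lem:two} is the two-block case of the leave-one-out bounds of Raginsky et al.\ (2016) and Feldman and Steinke (2018). Its right-hand side is the informed-prior complexity of Mhammedi et al.\ (2019). Vyas et al.\ (2023) sample from the geometric mean of two models trained on disjoint data, for the purpose of copyright protection. Our lower bound combines the trapdoor of Bun et al.\ (2024) with the rare identifying observation of Ben-David et al.\ (2023). The new step is to place the two priors on the space of synthetic \emph{samples}. There, their divergence from the true law is $nR$ on average, whichever estimator is applied afterwards.

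Section~\ref{sec:prelim} defines the transformation and Section~\ref{sec:main} states its consequences. Examples follow in Section~\ref{sec:appl}, proofs in Section~\ref{sec:proofs}, and limitations in Section~\ref{sec:disc}.

\section{Notations and Preliminaries}\label{sec:prelim}

The sample $\cS=(X_1,\dots,X_n)$ has independent entries with values in standard Borel spaces. The law $P_i^\circ$ of $X_i$ has a density $p_i^\circ$ with respect to a $\sigma$-finite measure $\mu_i$. We are given densities $p_{i,\theta}$, $\theta\in\Theta$, finite and jointly measurable, and we denote their laws by $P_{i,\theta}$. They need not include the truth. Improper estimators are covered by enlarging $\Theta$. Write $p^\circ$ and $p_\theta$ for the product densities with respect to $\mu=\bigotimes_i\mu_i$, and
\begin{gather*}
\mathcal L_n(\theta)=p_\theta(\cS),\qquad r_n(\theta)=\log\frac{p^\circ(\cS)}{p_\theta(\cS)},\\
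\KLbar(\theta)=\frac1n\sum_{i=1}^n KL(P_i^\circ\|P_{i,\theta}),\qquad
\Dbar(\theta)=\frac1n\sum_{i=1}^n\mathcal D_\alpha(P_{i,\theta}\|P_i^\circ),
\end{gather*}
where $\mathcal D_\alpha$ is the R\'enyi divergence. The mutual information $\I(\cdot,\cS)$ is measured in nats, at a fixed data distribution. We put $B_\alpha=\infty$ when it is infinite.

Split the sample into two fixed parts $\cS_1$ and $\cS_2$. Let $\hat\theta_1(\cS_1)$ and $\hat\theta_2(\cS_2)$ be any two $\Theta$-valued estimators, called the \emph{pilots}, and set
\[
R=\tfrac12\,\E\bigl[\KLbar(\hat\theta_1)+\KLbar(\hat\theta_2)\bigr].
\]
Let $T$ be any statistic of the full sample, with values in a measurable space $\mathbf T$. The pilots and $T$ may be randomized: it suffices to append to $\cS_1$ and $\cS_2$ auxiliary variables of known law, which contribute to no divergence. Finally, let $c(t,\cS)\in(-\infty,+\infty]$ be a measurable cost.

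\begin{dfn}
The tilted bootstrap of $T$ with cost $c$ is $\tilde T=T(Y)$, where, given $\cS$, the synthetic sample $Y$ has the density
\begin{equation}\label{eq:g}
g(y)=\frac1Z\sqrt{p_{\hat\theta_1}(y)\,p_{\hat\theta_2}(y)}\ \exp\Bigl(-\frac{c(T(y),\cS)}2\Bigr)
\end{equation}
and $Z$ is the normalizing constant. If $Z\notin(0,\infty)$, then $\tilde T$ takes a fixed value.
\end{dfn}

\begin{thm}\label{thm:main}
Assume that, for some $\alpha\in(0,1)$, $\E[e^{-c(t,\cS)/\alpha}]\le1$ for all $t\in\mathbf T$. Let $\cS'$ be an independent copy of $\cS$, and assume that
\[
\Delta:=2nR+\E[c(T(\cS'),\cS)]<\infty .
\]
Then $0<Z<\infty$ almost surely, $c(\tilde T,\cS)$ is integrable, and
\[
\I(\tilde T,\cS)+\E[c(\tilde T,\cS)]\le\Delta,\qquad (1-\alpha)\,\I(\tilde T,\cS)\le\Delta .
\]
\end{thm}

The moment condition holds for every nonnegative cost. To read the theorem, note that $T(\cS')$ is exactly as accurate as $T(\cS)$ and carries no information about $\cS$, but is not available to the statistician. The tilted bootstrap competes with it at the additive price $2nR$. This price depends neither on $T$ nor on $c$.

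\section{Main Results}\label{sec:main}

We first take $\mathbf T=\Theta$ and $c=\alpha r_n$. The unknown $p^\circ$ then cancels in \eqref{eq:g}. The resulting estimator $\tilde\theta$ is a draw from the fractional posterior
\begin{equation}\label{eq:post}
\hat\rho({\rm d}\theta)\propto\mathcal L_n(\theta)^{\alpha/2}\,\hat\pi({\rm d}\theta),
\end{equation}
where the data-dependent prior $\hat\pi$ is the image under $T$ of the measure $\sqrt{p_{\hat\theta_1}p_{\hat\theta_2}}\,{\rm d}\mu$.

\begin{thm}\label{thm:converse}
Let $\alpha\in(0,1)$, let $T$ be any $\Theta$-valued estimator and put $R_T=\E[\KLbar(T(\cS))]$. For every data distribution, a draw $\tilde\theta$ from \eqref{eq:post} satisfies
\[
\E[\Dbar(\tilde\theta)]\le B_\alpha(\tilde\theta)\le\frac{2R+\alpha R_T}{1-\alpha},
\qquad
\frac{\I(\tilde\theta,\cS)}n\le\frac{2R+\alpha R_T}{1-\alpha}.
\]
\end{thm}

\begin{rem}
The construction does not use the values of $R$ and $R_T$. Hence any adaptive rate or oracle inequality satisfied by the pilots and by $T$ is inherited by the MI bound, up to a constant factor. One may always take $T=\hat\theta_1$.
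\end{rem}

We next consider an arbitrary target. Its loss need not have any relation to the likelihood.

\begin{asm}\label{asm:A}
Let $\mathcal P$ be a set of data distributions, $\psi:\mathcal P\to\mathbf T$ a parameter, $\ell$ a jointly measurable pseudo-metric on $\mathbf T$, and $q\ge1$. There are $\varepsilon,\bar R\in(0,\infty)$ such that, under every $P\in\mathcal P$,
\[
\E[\ell(T(\cS),\psi(P))^q]\le\varepsilon^q\qquad\text{and}\qquad R\le\bar R .
\]
\end{asm}

\begin{thm}\label{thm:metric}
Under Assumption~\ref{asm:A}, the tilted bootstrap with cost
$c(t,\cS)=2n\bar R\,\ell(t,T(\cS))^q/(2\varepsilon)^q$ satisfies, under every $P\in\mathcal P$,
\[
\E[\ell(\tilde T,\psi(P))^q]^{1/q}\le5\varepsilon,\qquad \I(\tilde T,\cS)\le4n\bar R .
\]
\end{thm}

Thus one number, determined by the model alone, bounds the information needed to estimate any of its parameters at the minimax rate. For quadratic losses, the factor $5$ can be brought arbitrarily close to $1$.

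\begin{thm}\label{thm:hilbert}
Let Assumption~\ref{asm:A} hold with $q=2$ and with $\ell$ the distance of a separable Hilbert space. For each integer $k\ge1$, there is a randomized estimator $\tilde T$ such that, under every $P\in\mathcal P$,
\[
\E\|\tilde T-\psi(P)\|^2\le\Bigl(1+\frac2k\Bigr)\varepsilon^2,\qquad
\I(\tilde T,\cS)\le2k(k+2)\,n\bar R .
\]
\end{thm}

\subsection{The Independent and Identically Distributed Case}

From now on the observations have a common law $P$, and $n=2m$. All distributions are dominated by one fixed measure. Let $\mathcal R_k^{KL}$ and $\mathcal R_k^{\alpha}$ be the minimax risks over $\{P_\theta:\theta\in\Theta\}$ for the losses $\KLbar$ and $\Dbar$, among randomized $\Theta$-valued estimators based on $k$ observations. Using a nearly minimax estimator for both pilots, with $T=\hat\theta_1$, gives the following consequence of Theorem~\ref{thm:converse} and \eqref{eq:KA}.

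\begin{cor}\label{cor:minimax}
In every model,
\[
\mathcal R_n^{\alpha}\ \le\ \inf_{\tilde\theta}\sup_{\theta_0\in\Theta}B_\alpha(\tilde\theta)\ \le\ \frac{2+\alpha}{1-\alpha}\,\mathcal R_{n/2}^{KL}.
\]
\end{cor}

If $\KLbar\le c(\alpha)\Dbar$ for all truths in the model, then $\mathcal R_{n/2}^{KL}\le c(\alpha)\mathcal R_{n/2}^\alpha$. The best MI bound then \emph{characterizes} the minimax risk, up to constant factors in the risk and in the sample size. No dimension condition is involved.

The Kullback-Leibler risk may be infinite in models that are easy to estimate in the Hellinger distance, which we normalize as $h^2(P,Q)=1-\int\sqrt{{\rm d}P\,{\rm d}Q}$. Robustness can then take its place. Let $\M$ be any set of distributions.

\begin{asm}\label{asm:B}
There are $C_0,D\ge1$ and, for each $k\le m$, a density estimator $A_k$ based on $k$ observations such that, for every distribution $Q$,
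\[
\E_Q[h^2(Q,A_k)]\le C_0\,h^2(Q,\M)+\frac Dk .
\]
\end{asm}

The constant $D$ may depend on $m$. For instance, a remainder $Lk^{-a}$ with $a\le1$ corresponds to $D=Lm^{1-a}$.

\begin{thm}\label{thm:robust}
Under Assumption~\ref{asm:B}, put $\sigma(P)=C_0h^2(P,\M)+D/m$. There is an explicit randomized estimator $\tilde P$, whose values are outputs of the $A_k$, such that, for every $P$,
\[
\E[h^2(P,\tilde P)]\le(16C_0+36)\,\sigma(P),\qquad
\I(\tilde P,\cS)\le\min\bigl\{9m\,\sigma(P),\ 2D+4\log\log_2(4n)\bigr\}.
\]
\end{thm}

This rate is also recovered by \eqref{eq:KA}, after the classical smoothing of the likelihood ratio. Let $\bar B(\tilde P)$ be the bound $B_{1/2}$ computed with each density $\tilde p$ replaced by $(\tilde p+p)/2$, where $p$ is the true density.

\begin{cor}\label{cor:smooth}
Every randomized density estimator satisfies
\[
\tfrac16\,\E[h^2(P,\tilde P)]\le\bar B(\tilde P)\le2\,\E[h^2(P,\tilde P)]+\frac{3\,\I(\tilde P,\cS)}n .
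\]
In particular, the estimator of Theorem~\ref{thm:robust} has $\bar B(\tilde P)\le(32C_0+86)\,\sigma(P)$.
\end{cor}

It remains to determine what happens with neither a Kullback-Leibler rate nor robustness. Say that $\M$ has \emph{Hellinger rate} $(L,a)$ if there are estimators $A_k$ with $\sup_{P\in\M}\E_P[h^2(P,A_k)]\le Lk^{-a}$ for all $k\ge1$.

\begin{thm}\label{thm:square}
(i) If $\M$ has Hellinger rate $(L,a)$, with $L\ge1$ and $0<a\le1$, then there is a randomized estimator with
\[
\sup_{P\in\M}\I(\tilde P,\cS)\le9,\qquad
\sup_{P\in\M}\E[h^2(P,\tilde P)]\le C\,L^{1+a}\,n^{-a^2},
\]
where $C$ is a universal constant.

(ii) For each $a\in(0,1)$, there is a model $\M$ on a countable space, with Hellinger rate $(4,a)$, such that, for every $n$ and every randomized estimator,
\[
\sup_{P\in\M}\I(\tilde P,\cS)<\infty\quad\Longrightarrow\quad
\sup_{P\in\M}\E[h^2(P,\tilde P)]\ge\frac{n^{-a^2}}{50}.
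\]
\end{thm}

The parametric rate $a=1$ is therefore always compatible with bounded information. Part (ii) shows that the Kullback-Leibler risk in Theorems~\ref{thm:converse} and~\ref{thm:metric} cannot be replaced by the Hellinger risk. It also shows that Assumption~\ref{asm:B} cannot be restricted to $Q\in\M$.

\section{Applications}\label{sec:appl}

\subsection{Gaussian Model}

Let $P_\theta=\mathcal N(\theta,I_d)$, $\theta\in\mathbb R^d$. Take the two half-sample means as pilots, so that $R=d/n$, and let $T=\bar X$ be the sample mean. Then \eqref{eq:post} is
\[
\hat\rho=\mathcal N\Bigl(\bar X,\frac{I_d}{n(1+\alpha/2)}\Bigr),\qquad\text{with}\qquad
\I(\tilde\theta,\cS)=\frac d2\log\Bigl(2+\frac\alpha2\Bigr).
\]
Theorem~\ref{thm:metric} states that $4d$ nats suffice for any parameter and any metric loss in this model. The next result, which is of a classical type (compare Oohama, 1998), shows that this order is necessary. Hence the order $n\bar R$ in Theorem~\ref{thm:metric} cannot be improved in general.

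\begin{prop}\label{prop:gauss}
If $\sup_\theta\E\|\tilde\theta-\theta\|^2\le td/n$, then $\sup_\theta\I(\tilde\theta,\cS)\ge d/(2t)$.
\end{prop}

In the Gaussian sequence model, blockwise Stein estimators have risk $O(n^{-2b/(2b+1)})$ on every Sobolev ball of every smoothness $b>0$ (Tsybakov, 2009, Chapter 3). Theorem~\ref{thm:converse} then gives a single fractional posterior whose MI bound has this order on all these balls. The prior used by Khribch and Alquier (2024) is tuned to one ball.

\subsection{Discrete Distributions}

Consider all distributions on $K$ symbols. The comparison $\KLbar\le c(\alpha)\Dbar$ fails near the boundary of the simplex. With counts $N_x$ from $m$ observations, let $\hat p(x)=(N_x+1)/(m+K)$. Since $\E[1/(N_x+1)]\le1/((m+1)p(x))$ and $KL\le\chi^2$, we have $R\le(K-1)/(m+1)$. Theorem~\ref{thm:converse} gives
\[
B_\alpha(\tilde\theta)\le\frac{2(2+\alpha)(K-1)}{(1-\alpha)\,n}
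\]
uniformly on the closed simplex.

\subsection{VC-Subgraph Models}

Let $\M$ be a countable model whose densities form a VC-subgraph class of index $V$. The $\rho$-estimators of Baraud and Birg\'e (2018, Sections 3 and 7) satisfy Assumption~\ref{asm:B} with a universal $C_0$ and with $D=CV(1+\log_+(n/V))$, for a universal $C$. Theorem~\ref{thm:robust} gives an estimator with the same oracle inequality up to constants, and with
\[
\I(\tilde P,\cS)\le C'\,V\bigl(1+\log_+(n/V)\bigr)\qquad\text{for every }P .
\]
This contrasts with classification, where a finite VC dimension gives no such control.

Histograms on $\mathbb R$ with $K$ free bins and rational parameters have $V=O(K)$. For $K\ge2$, they include the mixtures $(1-t)\,\mathcal U[0,1]+t\,\mathcal U[j,j+1]$, $j\ge1$, which are at mutual distance $h^2=t$. The local entropy of this model is thus infinite, and yet $O(K\log n)$ nats suffice.

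\section{PAC-Bayes, Mutual Information and Proofs}\label{sec:proofs}

We start by comparing the optimal PAC-Bayes prior with two data-dependent priors. All the upper bounds on the information rest on this comparison.

\subsection{A Bound with Two Priors}

\begin{lem}\label{lem:two}
Let $f_1$, $f_2$ and $g$ be random probability densities on a $\sigma$-finite space, depending on $\cS_1$, $\cS_2$ and $\cS$ respectively. If $Y\sim g$ given $\cS$, then
\[
\I(Y,\cS)\le\E[KL(g\|f_1)+KL(g\|f_2)].
\]
\end{lem}

\begin{proof}
Let $\nu=(\E f_1+\E f_2)/2$, a nonrandom probability density. Almost surely, $f_1$ and $f_2$ vanish almost everywhere on $\{\nu=0\}$, and we discard this set. Put $U=f_1f_2/\nu^2$. By independence,
\begin{equation}\label{eq:U}
\E\int U\nu=\int\frac{\E f_1\,\E f_2}{\nu}\le\int\nu=1 .
\end{equation}
We may assume that the right-hand side of the lemma is finite. Put $G=g/\nu$ and
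\[
W_0=\log G(Y),\qquad W_1=\log\frac{G(Y)}{U(Y)} .
\]
Then $\E[e^{-W_0}]\le1$, and $\E[e^{-W_1}]\le1$ by \eqref{eq:U}. Hence both variables have an integrable negative part and a nonnegative mean. Since $W_0+W_1=\log(g/f_1)(Y)+\log(g/f_2)(Y)$,
\[
\I(Y,\cS)\le\E[KL(g\|\nu)]=\E W_0\le\E[W_0+W_1]=\E[KL(g\|f_1)+KL(g\|f_2)].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $f_j=p_{\hat\theta_j}$, and define $\nu$ and $U$ as above. Put $V(y)=e^{-c(T(y),\cS)/\alpha}$, so that $\E\int V\nu\le1$ by assumption. By the weighted arithmetic-geometric mean inequality,
\[
Z=\int U^{1/2}V^{\alpha/2}\,\nu\le\int(U+V+1)\,\nu<\infty\quad\text{almost surely.}
\]
Jensen's inequality under $p^\circ$ gives
\[
-2\log Z\le\int\Bigl[\log\frac{p^\circ}{f_1}(y)+\log\frac{p^\circ}{f_2}(y)+c(T(y),\cS)\Bigr]p^\circ(y)\,\mu({\rm d}y)=:\Delta(\cS).
\]
The negative parts of the three terms are bounded by $f_1/p^\circ$, $f_2/p^\circ$ and $\alpha V$, so they are integrable jointly in $(y,\cS)$. Thus $\Delta(\cS)$ is integrable with mean $\Delta$, and $Z>0$ almost surely.

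Define $G$, $W_0$ and $W_1$ as in Lemma~\ref{lem:two}, with $g$ given by \eqref{eq:g}, and let $W_2=\log(G(Y)/V(Y))$. We have $\E[e^{-W_j}]\le1$ for $j=0,1,2$. Each $W_j$ therefore has an integrable negative part and a nonnegative mean. The identity $G^2Z^2=UV^\alpha$ reads
\[
(1-\alpha)W_0+W_1+\alpha W_2=-2\log Z\le\Delta(\cS).
\]
It follows that all three variables are integrable, and so is $c(\tilde T,\cS)=\alpha(W_2-W_0)$. Taking expectations,
\[
\E W_0+\E[c(\tilde T,\cS)]=(1-\alpha)\E W_0+\alpha\E W_2\le\Delta,\qquad(1-\alpha)\E W_0\le\Delta .
\]
We conclude with $\I(\tilde T,\cS)\le\I(Y,\cS)\le\E W_0$.\qed

\subsection{Proofs of Theorems~\ref{thm:converse} to~\ref{thm:hilbert}}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We may assume that $R$ and $R_T$ are finite. For each $\theta$, we have $\E[e^{-r_n(\theta)}]\le1$ and $\E[r_n(\theta)]=n\KLbar(\theta)$. Theorem~\ref{thm:main} thus applies to $c=\alpha r_n$, with $\Delta=n(2R+\alpha R_T)$. Divide its two conclusions by $n(1-\alpha)$ and use \eqref{eq:KA}.
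\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
By Minkowski's inequality, $\E[\ell(T(\cS'),T(\cS))^q]\le(2\varepsilon)^q$, so that $\Delta\le4n\bar R$. Theorem~\ref{thm:main} gives
\[
\I(\tilde T,\cS)+\frac{2n\bar R}{(2\varepsilon)^q}\,\E[\ell(\tilde T,T(\cS))^q]\le4n\bar R .
\]
Both terms are nonnegative. This bounds the information, and shows that $\E[\ell(\tilde T,T(\cS))^q]^{1/q}\le2^{1+1/q}\varepsilon\le4\varepsilon$. A second use of Minkowski's inequality bounds the risk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
Using an orthonormal basis, embed the Hilbert space in a countable product $\mathbf K$ of copies of $[-\infty,\infty]$. This space is compact and metrizable, and $t\mapsto\|t-\psi(P)\|^2\in[0,\infty]$ is lower semicontinuous on it. For a Markov kernel $\kappa$ from the sample space to $\mathbf K$, with output $\tilde T$, put
\[
F_P(\kappa)=\frac{\E_P\|\tilde T-\psi(P)\|^2}{\varepsilon^2}+\frac{\I_P(\tilde T,\cS)}{2k^2n\bar R}.
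\]
This functional is nonnegative and convex in $\kappa$. It suffices to find $\kappa$ with $F_P(\kappa)\le1+2/k$ for all $P\in\mathcal P$.

\emph{Step 1: averages.} Let $\pi$ be a prior with finite support in $\mathcal P$, and let $\vartheta\sim\pi$ denote the random data distribution. Draw $\vartheta_1,\dots,\vartheta_k$ independently from the ordinary posterior $\pi(\cdot|\cS)$, and output the average of the $\psi(\vartheta_j)$. The Bayes risk of this rule is $1+1/k$ times that of the posterior mean, hence at most $(1+1/k)\varepsilon^2$. Apply Lemma~\ref{lem:two} with $g=\pi(\cdot|\cS)^{\otimes k}$ and $f_j=\pi(\cdot|\cS_j)^{\otimes k}$, and average over $\pi$:
\[
\sum_P\pi(P)\,\I_P(\tilde T,\cS)\le k\bigl[\I(\vartheta,\cS_2\mid\cS_1)+\I(\vartheta,\cS_1\mid\cS_2)\bigr].
\]
The first conditional information is the smallest Bayes Kullback-Leibler risk for estimating the law of $\cS_2$ from $\cS_1$. It is therefore at most the $\pi$-average of $n\E[\KLbar(\hat\theta_1)]$. The second is treated in the same way, so the bracket is at most $2n\bar R$. This rule thus satisfies $\sum_P\pi(P)F_P\le1+2/k$.

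\emph{Step 2: finite families.} Fix $P_1,\dots,P_N\in\mathcal P$ and $\delta>0$. The vectors $v\in\mathbb R^N$ that dominate $(F_{P_i}(\kappa))_{i\le N}$ for some $\kappa$ form a nonempty convex set. Suppose that it misses the open orthant $\{\max_iv_i<1+2/k+\delta\}$. By separation, some probability vector $\pi$ satisfies $\pi\cdot v\ge1+2/k+\delta$ on this set. But Step 1, applied to the mixture of $\pi$ and the uniform prior with weights $1-\gamma$ and $\gamma$, gives a point of the set with $(1-\gamma)\,\pi\cdot v\le1+2/k$. This is a contradiction for small $\gamma$. Hence some $\kappa$ has $\max_iF_{P_i}(\kappa)\le1+2/k+\delta$.

\emph{Step 3: compactness.} We use the compactness of randomized decision rules (Le Cam, 1955). The kernels into $\mathbf K$, modulo $\mu$-null sets, form a compact space for the weakest topology making the maps
\[
\kappa\mapsto\iint f(x)\varphi(t)\,\kappa(x,{\rm d}t)\,\mu({\rm d}x),\qquad f\in L^1(\mu),\ \varphi\in C(\mathbf K),
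\]
continuous. Give the standard Borel sample space a compact metrizable topology that generates its $\sigma$-algebra. By the Stone-Weierstrass theorem, the law of $(\cS,\tilde T)$ under $P$ is weakly continuous in $\kappa$. The risk and the mutual information are weakly lower semicontinuous functions of this law. The sets $\{F_P\le1+2/k+\delta\}$, for $P\in\mathcal P$ and $\delta>0$, are therefore closed. By Step 2 they have the finite intersection property, so they have a common point. Its output lies in the Hilbert space almost surely, since its risk is finite.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:robust} and~\ref{thm:square}}

In the Hellinger setting we use no cost. Instead, we shorten the synthetic sample when the pilots disagree.

Let $\hat P_1$ and $\hat P_2$, with densities $\hat p_1$ and $\hat p_2$, be obtained by applying one density estimator to the two halves. Put $u=h^2(\hat P_1,\hat P_2)$. Let $\hat Q$ have the density $\sqrt{\hat p_1\hat p_2}/(1-u)$ if $u<1$, and let $\hat Q=\hat P_1$ otherwise. Given $D\ge1$ and an integer $k_0\ge1$, define
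\[
k_j=\lfloor k_02^{-j}\rfloor,\qquad
J=\min\Bigl\{j\ge0:\ k_j\log\frac1{1-u}\le D\Bigr\},\qquad K=k_J,
\]
with $0\cdot\infty=0$. Given $\cS$, draw $Y\sim\hat Q^{\otimes K}$.

\begin{lem}\label{lem:synth}
For every $P$, with $s=\E[h^2(P,\hat P_1)]$,
\begin{gather*}
\E[h^2(P,\hat Q)]\le4s,\qquad\E[\min(1,D/K)]\le D/k_0+12s,\\
\I((J,Y),\cS)\le2D+\min\bigl\{7\max(1,k_0s),\ 4\log\log_2(8k_0)\bigr\}.
\end{gather*}
\end{lem}

\begin{proof}
The function $v=(\hat p_1\hat p_2)^{1/4}$ lies between $\sqrt{\hat p_1}$ and $\sqrt{\hat p_2}$. Hence
\[
\|v-\sqrt p\|_2^2\le2h^2(P,\hat P_1)+2h^2(P,\hat P_2).
\]
If $u<1$, let $\gamma=1-h^2(P,\hat Q)\in[0,1]$ be the cosine of the angle between $v$ and $\sqrt p$. Then $h^2(P,\hat Q)\le1-\gamma^2\le\|v-\sqrt p\|_2^2$. The case $u=1$ is immediate, and the first claim follows.

By independence and the Cauchy-Schwarz inequality, $1-\E u=\|\E\sqrt{\hat p_1}\|_2^2\ge(1-s)^2$, so $\E u\le2s$. Suppose that $J\ge1$ and $u\le1/2$. Then $\log(1/(1-u))\le2u$, so $D<2uk_{J-1}$. As $k_{J-1}\le2K+1$ and $D\ge1$, this forces $K\ge1$ and $D/K\le6u$. As $k_{J-1}\le k_02^{1-J}$, it also gives $2^J\le4k_0u$. Since $2^J\le2k_0$ always, we have in all cases
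\[
\min(1,D/K)\le D/k_0+6u,\qquad 2^J\le1+4k_0u .
\]
This proves the second claim.

For the third, apply Lemma~\ref{lem:two} on the space of pairs $(j,y)$, where $y$ is a sample of size $k_j$, with
\[
f_i(j,y)=\frac{\hat p_i^{\otimes k_j}(y)}{(j+1)(j+2)},\qquad i=1,2.
\]
The sum of the two divergences equals $2K\log(1/(1-u))+2\log[(J+1)(J+2)]$, which is at most $2D+4\log(J+2)$. We always have $J+2\le\log_2(8k_0)$. Moreover, Jensen's inequality gives $4\E\log(J+2)\le\phi(k_0s)$, where $\phi(x)=4\log(2+\log_2(1+8x))$. This function is positive, increasing and concave, with $\phi(1)<7$. Hence $\phi(x)\le7\max(1,x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Use $A_m$ for the pilots and take $k_0=m$, so that $s\le\sigma:=\sigma(P)$. Output $\tilde P=A_K(Y)$, or a fixed output of $A_m$ if $K=0$. Since $m\sigma\ge D\ge1$, the bound on the information follows from Lemma~\ref{lem:synth}.

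Conditionally on $\cS$, apply Assumption~\ref{asm:B} to $\hat Q$ and use $h^2\le1$:
\begin{align*}
\E[h^2(P,\tilde P)\mid\cS]&\le2h^2(P,\hat Q)+2C_0h^2(\hat Q,\M)+2\min(1,D/K)\\
&\le(2+4C_0)h^2(P,\hat Q)+4C_0h^2(P,\M)+2\min(1,D/K).
\end{align*}
By Lemma~\ref{lem:synth}, the expectation is at most $(8+16C_0)\sigma+4\sigma+24\sigma$.
\end{proof}

For Theorem~\ref{thm:square}(i), we show that any estimator can be given a weak form of robustness. We combine majority votes over blocks with an intersection of confidence sets, in the manner of Devroye et al.\ (2016).

\begin{lem}\label{lem:holder}
If $\M$ has Hellinger rate $(L,a)$, with $L\ge1$ and $0<a\le1$, then for each $k\ge1$ there is an estimator $A'_k$ such that, for all $P\in\M$ and all $Q$,
\[
\E_Q[h^2(P,A'_k)]\le2^{20}L\,\bigl(h^2(P,Q)+1/k\bigr)^a .
\]
\end{lem}

\begin{proof}
Let $\M_0$ be a countable dense subset of $(\M,h)$. Both sides are continuous in $P$, so we may assume that $P\in\M_0$.

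For $0\le j\le\log_2k$, form $2^j$ disjoint blocks of size $b_j=\lfloor k2^{-j}\rfloor\ge k2^{-j-1}$. Let $\mathcal C_j$ be the set of $P'\in\M_0$ for which $h^2(P',A_{b_j})\le32Lb_j^{-a}$ on more than half of the blocks. For $j>\log_2k$, put $\mathcal C_j=\M_0$. Any $P',P''\in\mathcal C_j$ satisfy
\begin{equation}\label{eq:diam}
h^2(P',P'')\le256L(2^j/k)^a .
\end{equation}
Indeed, for $j\le\log_2k$ they are both close to the estimate from some common block, and otherwise the bound exceeds $1$. Let $A'_k$ be the first element of $\bigcap_{j\ge\hat\jmath}\mathcal C_j$, where $\hat\jmath\ge0$ is the least index for which this set is nonempty. Let $j^*$ be the least index with $P\in\bigcap_{j\ge j^*}\mathcal C_j$. Then $\hat\jmath\le j^*$, so $P$ and $A'_k$ both belong to $\mathcal C_{j^*}$.

Suppose that $2^{11}kh^2(P,Q)\le2^j\le k$. The total variation distance between $P^{\otimes b_j}$ and $Q^{\otimes b_j}$ is at most $\sqrt{2b_jh^2(P,Q)}\le1/32$. With Markov's inequality, each block then fails to accept $P$ with probability at most $1/16$ under $Q$. Hence $P\notin\mathcal C_j$ with probability at most $2^{2^j}16^{-2^j/2}=2^{-2^j}$. It follows that
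\[
\E_Q[2^{j^*}]\le1+2^{12}kh^2(P,Q)+\sum_{j\ge0}2^{j+1-2^j}\le2^{12}kh^2(P,Q)+4 .
\]
We conclude by \eqref{eq:diam} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}(i)]
If $m^a<L$, a constant estimator satisfies both bounds. Otherwise, use $A_m$ for the pilots, with $D=1$ and $k_0=\lfloor m^a/L\rfloor$. Output $A'_K(Y)$, or a fixed distribution if $K=0$. For $P\in\M$ we have $s\le Lm^{-a}$ and $k_0s\le1$, so Lemma~\ref{lem:synth} bounds the information by $9$. By Lemma~\ref{lem:holder}, Jensen's inequality and Lemma~\ref{lem:synth},
\[
\E[h^2(P,\tilde P)]\le2^{20}L\,\E\bigl[\bigl(h^2(P,\hat Q)+\min(1,1/K)\bigr)^a\bigr]
\le2^{20}L\,(16s+1/k_0)^a .
\]
Finally, $16s+1/k_0\le18Lm^{-a}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}(ii)]
\emph{The model.} It is indexed by integers $N,d\ge1$ and by $\omega\in\{0,1\}^d$. Put
\[
w_1=N^{-1}/4,\qquad w_2=N^{-a}/4,\qquad w_3=N^{-a^2}/4 .
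\]
An observation displays $(N,d)$, its type, and one of the following:
\begin{itemize}
\item with probability $w_1$, a \emph{key}, which is $\omega$ itself;
\item with probability $w_2$, a \emph{copy} of $\omega$ in which each bit is flipped independently with probability $w_2$;
\item with probability $w_3$, a \emph{pair} $(j,\omega_j)$, with $j$ uniform on $\{1,\dots,d\}$;
\item otherwise, a blank.
\end{itemize}
Fix $(N,d)$, and let $H(\omega,\omega')$ be the proportion of differing bits. Then
\[
h^2(P_\omega,P_{\omega'})\le w_1+w_2+w_3H(\omega,\omega').
\]

\emph{The rate.} From $k$ observations, estimate $\omega$ by a key if there is one, otherwise by the first copy if there is one, and otherwise by $0$. Since $e^{-x}\le x^{-a}$ for $x>0$, the risk is at most
\[
e^{-kw_1}(w_1+w_2+w_3w_2)+w_3e^{-kw_2}\le3w_2(kw_1)^{-a}+w_3(kw_2)^{-a}\le4k^{-a}.
\]

\emph{The lower bound.} Let $\tilde P$ have information at most $b<\infty$ on $\M$. Take $N=n$, $d>n$ and $\omega$ uniform. Let $\tilde\omega_j$ be the bit $x$ that maximizes the $\tilde P$-probability of the pair $(j,x)$ with label $(N,d)$, ties being broken by a fixed rule. If $\tilde\omega_j\ne\omega_j$, the two pairs of index $j$ contribute at least
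\[
\tfrac12\min_{z\ge0}\bigl[(\sqrt{w_3/d}-z)^2+z^2\bigr]=\frac{w_3}{4d}
\]
to $h^2(P_\omega,\tilde P)$. Therefore
\begin{equation}\label{eq:ham}
h^2(P_\omega,\tilde P)\ge\frac{w_3}4H(\omega,\tilde\omega).
\end{equation}

Let $W$ record the types of the observations and the indices appearing in the pairs. It is a function of $\cS$ and is independent of $\omega$. Let $\xi_j$ be the vector of the $j$-th bits of the copies. Given $(\omega,W)$, the $\xi_j$ are independent, and the law of $\xi_j$ depends on $\omega$ only through $\omega_j$. Hence
\begin{equation}\label{eq:tensor}
\sum_{j=1}^d\I(\tilde\omega_j,\xi_j\mid\omega_j,W)\le\sum_{j=1}^d\I(\tilde\omega_j,\xi_j\mid\omega,W)\le\I(\tilde\omega,\cS\mid\omega,W)\le\I(\tilde\omega,\cS\mid\omega)\le b .
\end{equation}
Let $i_j(W)$ be the information between $\tilde\omega_j$ and $\xi_j$ given $\omega_j$, at a fixed value of $W$. Then \eqref{eq:tensor} states that $\sum_j\E[i_j(W)]\le b$.

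Condition on a value of $W$ with no key, and on an index $j$ that appears in no pair. The part of the sample other than $\xi_j$ is then independent of $(\omega_j,\xi_j)$. Thus $\varphi(\xi_j)=\mathbb P(\tilde\omega_j=1\mid\xi_j,\omega_j,W)$ does not depend on $\omega_j$. For $x\in\{0,1\}$, let $\lambda_x$ be the law of $\xi_j$ given $\omega_j=x$, and put $e_x=\int\varphi\,{\rm d}\lambda_x$. Every value of $\xi_j$ has mass at least $w_2^n$ under both laws. By the triangle inequality and Pinsker's inequality,
\[
w_2^n\,|e_1-e_0|\le\sum_{x=0}^1\int|\varphi-e_x|\,{\rm d}\lambda_x\le\sqrt{2\,i_j(W)} .
\]
The conditional probability that $\tilde\omega_j\ne\omega_j$ is $(1-e_1+e_0)/2$. There is no key with probability at least $1-nw_1=3/4$, and at most $n$ indices appear in pairs. Averaging over $j$ and $W$, Jensen's inequality gives
\[
\E[H(\omega,\tilde\omega)]\ge\frac38\Bigl(1-\frac nd\Bigr)-\frac1{2w_2^n}\sqrt{\frac{2b}d}.
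\]
Let $d\to\infty$. By \eqref{eq:ham}, the maximal risk is at least $3w_3/32=3n^{-a^2}/128\ge n^{-a^2}/50$.
\end{proof}

\subsection{Other Proofs}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
We may assume that the information is finite. Let $\bar P$ have the density $\bar p=(\tilde p+p)/2$, and let $\bar r_n=\sum_i\log(p/\bar p)(X_i)$. Then $\bar B=(\E[\bar r_n]+2\,\I(\tilde P,\cS))/n$.

Pointwise, $|\sqrt{\bar p}-\sqrt p|\ge|\sqrt{\tilde p}-\sqrt p|/(2+\sqrt2)$. Thus
\[
\mathcal D_{1/2}(\bar P\|P)\ge2h^2(P,\bar P)\ge h^2(P,\tilde P)/6,
\]
and the lower bound follows from \eqref{eq:KA}. For the upper bound, note that
\[
\int\frac{p^2}{\bar p}=1+\int\frac{(p-\tilde p)^2}{2(p+\tilde p)}\le1+2h^2(P,\tilde P).
\]
For each fixed $\tilde P$, the variable $\exp(\bar r_n-2nh^2(P,\tilde P))$ therefore has mean at most $1$. The Donsker-Varadhan inequality gives $\E[\bar r_n]\le2n\E[h^2(P,\tilde P)]+\I(\tilde P,\cS)$. The last claim follows by inserting the bounds of Theorem~\ref{thm:robust}.
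\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $\zeta=\bar X-\theta\sim\mathcal N(0,I_d/n)$. For fixed $v\in\mathbb R^d$ and $\lambda>0$, the variable $\exp(\lambda\langle v,\zeta\rangle-\lambda^2\|v\|^2/(2n))$ has mean $1$. The Donsker-Varadhan inequality gives
\[
\I(\tilde\theta,\cS)\ge\lambda\,\E\langle\tilde\theta-\theta,\zeta\rangle-\frac{\lambda^2td}{2n^2}.
\]
The bias $\beta(\theta)=\E_\theta[\tilde\theta]-\theta$ is smooth and bounded. Differentiating under the integral, $n\,\E\langle\tilde\theta-\theta,\zeta\rangle=d+\operatorname{div}\beta(\theta)$. By the divergence theorem, the average of $\operatorname{div}\beta$ over a ball tends to $0$ as the radius grows. Hence $\sup_\theta\operatorname{div}\beta(\theta)\ge0$. The choice $\lambda=n/t$ gives the result.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The Dimension of a Model}

A localized prior supplies both an estimator and a bound on its information, through a dimension condition. Our results separate these two tasks. Once the model can be estimated by any method, the quantity $nR$ acts as a dimension for the purpose of bounding information, whether or not the model has a finite entropy.

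There is no conflict with the lower bounds of Section 1.1. In distribution-free learning, the law of the data cannot be estimated, so accurate synthetic samples are unavailable. Theorem~\ref{thm:square}(ii) shows the same obstruction inside a density model. The copies form a component whose law cannot yet be estimated, and a rate-optimal estimator has to rely on them.

\subsection{Limitations}

Theorem~\ref{thm:converse} starts from a Kullback-Leibler risk and, like \eqref{eq:KA}, ends with a R\'enyi risk. Without a comparison between the two divergences, we do not know whether the Kullback-Leibler risk itself can always be retained with information $O(nR)$. The pilots use half of the sample, which matters in models whose risk drops abruptly between $n/2$ and $n$. We also do not know whether the term $\log\log n$ in Theorem~\ref{thm:robust} is needed far from the model.

Finally, we make no claim about computation. The estimator of Theorem~\ref{thm:robust} requires three runs of the original method, one Hellinger distance and independent draws from $\hat Q$. Sampling from the tilted density \eqref{eq:g} may be much harder, and Theorem~\ref{thm:hilbert} is only an existence result.

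\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Afzali, M., Ashtiani, H., Bie, A., Kamath, G., Liu, P., Mouzakis, A. and Singhal, V. (2026). Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.
\item Asi, H., Ullman, J. and Zakynthinou, L. (2023). From robustness to privacy and back. \emph{ICML}.
\item Baraud, Y. and Birg\'e, L. (2018). Rho-estimators revisited: general theory and applications. \emph{Ann. Statist.} 46.
\item Bassily, R., Moran, S., Nachum, I., Shafer, J. and Yehudayoff, A. (2018). Learners that use little information. \emph{ALT}.
\item Ben-David, S., Bie, A., Kamath, G. and Lechner, T. (2023). Distribution learnability and robustness. \emph{NeurIPS}.
\item Brown, G., Bun, M., Feldman, V., Smith, A. and Talwar, K. (2021). When is memorization of irrelevant training data necessary for high-accuracy learning? \emph{STOC}.
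\item Bun, M., Kamath, G., Mouzakis, A. and Singhal, V. (2024). Not all learnable distribution classes are privately learnable. \emph{ALT}.
\item Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56.
\item Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44.
\item Feldman, V. and Steinke, T. (2018). Calibrating noise to variance in adaptive data analysis. \emph{COLT}.
\item Hopkins, S. B., Kamath, G., Majid, M. and Narayanan, S. (2023). Robustness implies privacy in statistical estimation. \emph{STOC}.
\item Khribch, E. M. and Alquier, P. (2024). Convergence of statistical estimators via mutual information bounds. arXiv:2412.18539.
\item Le Cam, L. (1955). An extension of Wald's theory of statistical decision functions. \emph{Ann. Math. Statist.} 26.
\item Livni, R. (2023). Information theoretic lower bounds for information theoretic upper bounds. \emph{NeurIPS}.
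\item Livni, R. and Moran, S. (2020). A limitation of the PAC-Bayes framework. \emph{NeurIPS}.
\item Mhammedi, Z., Gr\"unwald, P. and Guedj, B. (2019). PAC-Bayes un-expected Bernstein inequality. \emph{NeurIPS}.
\item Oohama, Y. (1998). The rate-distortion function for the quadratic Gaussian CEO problem. \emph{IEEE Trans. Inform. Theory} 44.
\item Raginsky, M., Rakhlin, A., Tsao, M., Wu, Y. and Xu, A. (2016). Information-theoretic analysis of stability and bias of learning algorithms. \emph{IEEE ITW}.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vyas, N., Kakade, S. and Barak, B. (2023). On provable copyright protection for generative models. \emph{ICML}.
\item Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}.
\item Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34.
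\end{list}

\end{document}
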